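\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{A Short Complexity Proof for Inexact Adaptive Cubic Regularization
on Riemannian Manifolds, with an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the theorem of Li and Wang
[arXiv:2405.02588] that Riemannian adaptive cubic regularization with inexact
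gradient and Hessian stops within
$\mathcal{O}(\max\{\eps_g^{-2},\eps_H^{-3}\})$ iterations. The model error is
bounded uniformly in the step by the inequality $(r-t)^2(r+t)\ge0$, so the
lengths of the step, the Cauchy point and the eigenpoint are never estimated or
compared. The algorithm is unchanged, the constant is no worse, and larger
derivative errors are admitted. As an application, sufficient sample sizes are
obtained for joint diagonalization on the Stiefel manifold.
\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization; adaptive cubic
regularization; inexact derivatives; iteration complexity; joint diagonalization

\section{Introduction}

This paper concerns the finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\M} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which the $f_i$ are $C^2$ functions, possibly nonconvex, on a Riemannian
manifold $\M$. When $n$ is large, as in data fitting, one usually replaces the
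derivatives of $f$ by cheap estimates. It then matters how large an error a
method can tolerate without losing its worst-case guarantee.

For cubic regularization in Euclidean spaces, such guarantees go back to
Nesterov and Polyak \cite{NP} and, for the adaptive method, to Cartis, Gould and
Toint \cite{CGT1,CGT2,CGT3}. Xu, Roosta and Mahoney \cite{XRM} obtained the
bound $\mathcal{O}(\max\{\eps_g^{-2},\eps_H^{-3}\})$ with the true gradient and
a Hessian of fixed accuracy, for any step that is as good as the Cauchy point
and the eigenpoint. Yao et al.\ \cite{YXRM} admitted an inexact gradient too.
Their algorithm discards the gradient when it is small, and their version of
this bound prescribes the Cauchy point itself as the step when it is large.

On manifolds, adaptive cubic regularization was analyzed in \cite{ABBC} and an
inexact trust-region method in \cite{KM}. Deng and Mu \cite{DM} proved the above
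bound for a sub-sampled cubic method which also discards small gradients. Li and
Wang \cite[Theorem 3.6]{LW} proved it with the inexact gradient always kept in
the model. Their argument, modeled on \cite{XRM}, is the closest to ours and is
the only proof of that theorem we know of. It has five lemmas. The first imports
from \cite{XRM} four estimates on the lengths and model values of the Cauchy
point and the eigenpoint. The central one, \cite[Lemma 3.3]{LW}, finds a step
length beyond which the model overestimates the change in $f$. It then goes
through four cases, according to which stopping test fails and whether the step
is longer than the corresponding point.

Our purpose is to show that none of these lengths is needed. We place a single
number $\Delta$, independent of the step, between the two quantities compared in
the acceptance test. The model decreases by at least $\Delta$ (Lemma
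\ref{decrease}). For a large regularization parameter, the model error is at
most a fixed fraction of $\Delta$ (Lemma \ref{success}). The second fact is one
chain of inequalities with no cases, and it replaces the central lemma of
\cite{LW}. The same argument covers the true-gradient case, for which \cite{LW}
asks that the proof be repeated with other constants, and it relaxes the
required accuracies (Corollary \ref{apriori}).

The tools are not new. Evaluating the model at a trial point and counting
rejected steps through the regularization parameter are taken from
\cite{CGT1,CGT2}. Absorbing derivative errors into the cubic term by a
Young-type inequality is standard for stochastic cubic Newton methods with a
prescribed parameter; see, e.g., \cite{ZXG,CDJ}. What we add is the observation
that this device settles the acceptance test for every step allowed in
\cite{LW}, under the accuracies assumed there.

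Section 2 fixes the notation. Section 3 contains the algorithm and the whole
proof, which relies on no cited result. Section 4 gives the application.

\section{Notation and Preliminaries}

We follow \cite{AMS} for Riemannian terminology. The tangent space $T_x\M$ has
inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and origin $0_x$. We
write $\grad f$ and $\Hess f$ for the Riemannian gradient and Hessian, and
$\lambda_{\min}(A)$ for the least eigenvalue of a self-adjoint operator $A$. As
in \cite{LW}, the value $f_{\min}:=\inf_{\M}f$ is taken to be finite.

\begin{definition}[retraction]
A smooth map $R:T\M\to\M$ is a retraction if its restrictions
$R_x:=R|_{T_x\M}$ satisfy $R_x(0_x)=x$ and $DR_x(0_x)=\mathrm{Id}$. It is of
second order if, in addition, each curve $t\mapsto R_x(t\eta)$ has zero
acceleration at $t=0$.
\end{definition}

We fix a retraction $R$, which need not be of second order. If it is, then
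$\nabla^2(f\circ R_x)(0_x)=\Hess f(x)$ \cite[Proposition 5.5.5]{AMS}.

\begin{definition}[$(\eps_g,\eps_H)$-optimality, \cite{XRM}]
A point $x$ is $(\eps_g,\eps_H)$-optimal if $\|\grad f(x)\|\le\eps_g$ and
$\lambda_{\min}(\Hess f(x))\ge-\eps_H$.
\end{definition}

\section{Inexact Riemannian adaptive cubic regularization algorithm}

The method under study is \cite[Algorithm 3.1]{LW}.

\begin{algorithm}\label{alg}
The data are $\eps_g,\eps_H,\rho_{TH}\in(0,1)$, $\gamma>1$, $x_0\in\M$ and
$\sigma_0>0$. Repeat the following for $k=0,1,\dots$

\smallskip
\noindent\textbf{Step 1.} Form a gradient estimate $G_k\in T_{x_k}\M$ and a
self-adjoint Hessian estimate $H_k$ on $T_{x_k}\M$.

\noindent\textbf{Step 2.} Stop with output $x_k$ if $\|G_k\|\le\eps_g$ and
$\lambda_{\min}(H_k)\ge-\eps_H$.

\noindent\textbf{Step 3.} Compute an approximate minimizer
$\eta_k\in T_{x_k}\M$ of
\[
m_k(\eta):=\langle G_k,\eta\rangle+\tfrac12\langle H_k[\eta],\eta\rangle
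+\tfrac13\sigma_k\|\eta\|^3 .
\]

\noindent\textbf{Step 4.} With
$\rho_k:=\bigl(f(x_k)-f(R_{x_k}(\eta_k))\bigr)/(-m_k(\eta_k))$, put
\[
(x_{k+1},\sigma_{k+1}):=
\begin{cases}
(R_{x_k}(\eta_k),\ \sigma_k/\gamma)&\text{if }\rho_k\ge\rho_{TH},\\
(x_k,\ \gamma\sigma_k)&\text{otherwise.}
\end{cases}
\]
\end{algorithm}

Iteration $k$ is \emph{nonterminal} if it reaches Step 3, and \emph{successful}
if moreover $\rho_k\ge\rho_{TH}$. The standing assumptions of \cite{LW} are the
following, where $L_H,K_H>0$, $\delta_g,\delta_H\ge0$ and $\nu\in(0,1)$ do not
depend on $k$.

\begin{itemize}
\item[\textbf{(A1)}]
$\bigl|f(R_{x_k}(\eta_k))-f(x_k)-\langle\grad f(x_k),\eta_k\rangle
-\frac12\langle B_k[\eta_k],\eta_k\rangle\bigr|\le\frac12L_H\|\eta_k\|^3$,
where $B_k:=\nabla^2(f\circ R_{x_k})(0_{x_k})$.
\item[\textbf{(A2)}] $\langle H_k[\eta],\eta\rangle\le K_H$ whenever
$\|\eta\|\le1$.
\item[\textbf{(A3)}] $\|G_k-\grad f(x_k)\|\le\delta_g$ and
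$\|(H_k-B_k)[\eta_k]\|\le\delta_H\|\eta_k\|$.
\item[\textbf{(A4)}] $m_k(\eta_k)\le m_k(\eta_k^C)$, and also
$m_k(\eta_k)\le m_k(\eta_k^E)$ if $\lambda_{\min}(H_k)<0$.
\end{itemize}
The Cauchy point and the eigenpoint have their usual meaning \cite{XRM,YXRM}.
That is, $\eta_k^C$ minimizes $m_k$ on the ray $\{-tG_k:t\ge0\}$, and $\eta_k^E$
minimizes $m_k$ along a unit vector $u_k$ with
$\langle H_k[u_k],u_k\rangle\le\nu\lambda_{\min}(H_k)$, whose sign we choose so
that $\langle G_k,u_k\rangle\le0$. Put
\[
\theta:=\min\{\tfrac12,\,1-\rho_{TH}\},\qquad
\bar\sigma:=\max\{\sigma_0,\,2\gamma L_H\}.
\]
In this notation, the accuracy hypothesis of \cite[Theorem 3.6]{LW} is exactly
\begin{equation}\label{LWacc}
\delta_g\le\frac{9\delta_H^2}{4\sigma_k},\qquad
\delta_H\le\frac{\theta}{9}
\min\Bigl\{\sqrt{K_H^2+4\sigma_k\eps_g}-K_H,\ 2\nu\eps_H\Bigr\}.
\end{equation}

For $\sigma>0$, let $p,q>0$ be the solutions of
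\begin{equation}\label{pq}
K_Hp+\sigma p^2=\eps_g,\qquad \sigma q=\nu\eps_H,
\end{equation}
and define the positive decreasing function
\begin{equation}\label{Delta}
\Delta(\sigma):=\min\Bigl\{\frac{\eps_gp}{2},\ \frac{\sigma q^3}{6}\Bigr\}
=\min\Bigl\{\frac{\eps_g^2}{K_H+\sqrt{K_H^2+4\sigma\eps_g}},\
\frac{\nu^3\eps_H^3}{6\sigma^2}\Bigr\}.
\end{equation}
The first lemma bounds the model decrease from below by $\Delta$.

\begin{lemma}\label{decrease}
Under (A2) and (A4), every nonterminal iteration has
$-m_k(\eta_k)\ge\Delta(\sigma_k)$.
\end{lemma}

\begin{proof}
Take $\sigma=\sigma_k$ in \eqref{pq}. If $\|G_k\|>\eps_g$, then
\[
m_k(\eta_k)\le m_k(-pG_k/\|G_k\|)
\le-\eps_gp+\tfrac12p\,(K_Hp+\sigma_kp^2)=-\tfrac12\eps_gp .
\]
Otherwise $\lambda_{\min}(H_k)<-\eps_H$, and
\[
m_k(\eta_k)\le m_k(qu_k)\le-\tfrac12\nu\eps_Hq^2+\tfrac13\sigma_kq^3
=-\tfrac16\sigma_kq^3 .\qedhere
\]
\end{proof}

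The second lemma bounds the model error from above by $\theta\Delta$. Define
$r_k>0$ by $\frac16\sigma_kr_k^3=\Delta(\sigma_k)$.

\begin{lemma}\label{success}
Under (A1)--(A4), a nonterminal iteration is successful if $\sigma_k\ge2L_H$ and
\begin{equation}\label{acc}
\delta_g\le\tfrac16\theta\sigma_kr_k^2,\qquad
\delta_H\le\tfrac13\theta\sigma_kr_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $t:=\|\eta_k\|$ and $r:=r_k$, and note that
$\frac12L_H-\frac13\sigma_k\le-\frac1{12}\sigma_k\le-\frac16\theta\sigma_k$.
Then
\begin{align*}
f(R_{x_k}(\eta_k))-f(x_k)-m_k(\eta_k)
&\le\delta_gt+\tfrac12\delta_Ht^2+\bigl(\tfrac12L_H-\tfrac13\sigma_k\bigr)t^3
&&\text{by (A1), (A3)}\\
&\le\tfrac16\theta\sigma_k\,(r^2t+rt^2-t^3)&&\text{by \eqref{acc}}\\
&=\tfrac16\theta\sigma_k\,\bigl(r^3-(r-t)^2(r+t)\bigr)\\
&\le\theta\Delta(\sigma_k).
\end{align*}
Dividing by $-m_k(\eta_k)\ge\Delta(\sigma_k)>0$ gives
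$1-\rho_k\le\theta\le1-\rho_{TH}$.
\end{proof}

It remains to count the iterations. The following statement contains
\cite[Theorem 3.6]{LW}.

\begin{theorem}[complexity of Algorithm \ref{alg}]\label{main}
Let (A1)--(A4) hold. Suppose that \eqref{LWacc}, or merely \eqref{acc}, holds at
each nonterminal iteration with $2L_H\le\sigma_k\le\bar\sigma$. Then Algorithm
\ref{alg} stops after at most
\begin{equation}\label{bound}
\frac{2(f(x_0)-f_{\min})}{\rho_{TH}\,\kappa}\max\{\eps_g^{-2},\eps_H^{-3}\}
+\log_\gamma\frac{\bar\sigma}{\sigma_0}
\end{equation}
nonterminal iterations, where
$\kappa:=\min\bigl\{(K_H+\sqrt{K_H^2+4\bar\sigma}\,)^{-1},\
\nu^3/(6\bar\sigma^2)\bigr\}$.
\end{theorem}

\begin{proof}
First, \eqref{LWacc} implies \eqref{acc}. Indeed, take $\sigma=\sigma_k$ in
\eqref{pq}. The minimum in \eqref{LWacc} equals $2\sigma_k\min\{p,q\}$, and
$\min\{p,q\}\le r_k$ by \eqref{Delta}, because $\eps_g\ge\sigma_kp^2$. Thus
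\eqref{LWacc} gives $\delta_H\le\frac29\theta\sigma_kr_k$ and
$\delta_g\le\frac19\theta^2\sigma_kr_k^2$, hence \eqref{acc}.

Now let iterations $0,\dots,N-1$ be nonterminal, and let $S$ of them be
successful. By induction, $\sigma_k\le\bar\sigma$ for $k\le N$: if
$\sigma_k<2L_H$ then $\sigma_{k+1}<2\gamma L_H$, and if
$2L_H\le\sigma_k\le\bar\sigma$ then $\sigma_{k+1}<\sigma_k$ by Lemma
\ref{success}. By Lemma \ref{decrease}, each successful iteration therefore
lowers $f$ by at least $\rho_{TH}\Delta(\bar\sigma)$, while the others leave $f$
unchanged. So
\[
S\le\frac{f(x_0)-f_{\min}}{\rho_{TH}\,\Delta(\bar\sigma)}
\qquad\text{and}\qquad
\sigma_0\gamma^{N-2S}=\sigma_N\le\bar\sigma .
\]
The second relation reads $N\le2S+\log_\gamma(\bar\sigma/\sigma_0)$. Since
$\eps_g<1$, \eqref{Delta} gives
$\Delta(\bar\sigma)\ge\kappa\min\{\eps_g^2,\eps_H^3\}$, and $N$ is bounded by
\eqref{bound}.
\end{proof}

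\begin{remark}
Nothing is lost in the constant. In \cite{LW} it is arranged that
$\bar\sigma=2\gamma L_H$, and the bound derived there has
$\min\{(2\sqrt3\max\{K_H,\sqrt{\bar\sigma}\})^{-1},\nu^3/(6\bar\sigma^2)\}$ in
place of $\kappa$. This is at most $\kappa$, as $1+\sqrt5<2\sqrt3$.
\end{remark}

We turn to some consequences. The first concerns the true gradient, with the
constants of \cite[Corollary 3.8]{LW}.

\begin{corollary}
Let (A1)--(A4) hold with $G_k=\grad f(x_k)$ and
\[
\delta_H\le\frac{\theta}{6}
\min\Bigl\{\sqrt{K_H^2+4\sigma_k\eps_g}-K_H,\ 2\nu\eps_H\Bigr\}
\quad\text{for all }k.
\]
Then the bound \eqref{bound} holds.
\end{corollary}

\begin{proof}
We may take $\delta_g=0$, and
$\delta_H\le\frac13\theta\sigma_k\min\{p,q\}\le\frac13\theta\sigma_kr_k$.
\end{proof}

The case $\delta_H=0$ includes the deterministic method, with
$H_k=\Hess f(x_k)$ and a second-order retraction. The next corollary gives
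accuracies that do not refer to the run of the algorithm.

\begin{corollary}\label{apriori}
Put $\bar r:=(6\kappa/\bar\sigma)^{1/3}\min\{\eps_g^{2/3},\eps_H\}$. If
(A1)--(A4) hold with
\begin{equation}\label{fixed}
\delta_g\le\tfrac13\theta L_H\bar r^{\,2},\qquad
\delta_H\le\tfrac23\theta L_H\bar r,
\end{equation}
then the bound \eqref{bound} holds.
\end{corollary}

\begin{proof}
If $2L_H\le\sigma_k\le\bar\sigma$, then
$r_k^3\ge6\Delta(\bar\sigma)/\bar\sigma\ge\bar r^{\,3}$, so \eqref{fixed}
implies \eqref{acc}.
\end{proof}

Thus $\delta_g$ and $\delta_H$ may be of the orders
$\min\{\eps_g^{4/3},\eps_H^2\}$ and $\min\{\eps_g^{2/3},\eps_H\}$. In the same
range of $\sigma_k$, condition \eqref{LWacc} restricts them to the orders
$\min\{\eps_g^2,\eps_H^2\}$ and $\min\{\eps_g,\eps_H\}$.

\section{Application}

The joint diagonalization problem treated in \cite{KM,LW} is \eqref{prob} with
\[
\M=\{U\in\mathbb{R}^{d\times l}:U^TU=I\},\qquad
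f_i(U)=-\|\operatorname{diag}(U^TC_iU)\|_F^2,
\]
for given matrices $C_i\in\mathbb{R}^{d\times d}$. Let $R$ be the exponential
map and let the steps satisfy (A4). At each iteration, let $G_k$ and $H_k$ be the
averages of $\grad f_i(x_k)$ and $\Hess f_i(x_k)$ over $s_g$ and $s_H$ fresh
indices, drawn independently and uniformly.

Since $\M$ is compact, some $K>0$ bounds all the $\|\grad f_i\|$ and
$\|\Hess f_i\|_F$, so (A2) holds with $K_H=K$. The third covariant derivative of
$f$ is bounded too, so Taylor's formula along geodesics gives (A1). Let
$\delta_g\le\eps_g$ and $\delta_H\le\eps_H$ be as large as \eqref{fixed}
permits, and let $T$ be the integer part of \eqref{bound}.

\begin{corollary}
Let $\delta\in(0,1)$, and suppose that
$\min\{s_g\delta_g^2,\,s_H\delta_H^2\}\ge8K^2\log(4(T+1)/\delta)$. With
probability at least $1-\delta$, Algorithm \ref{alg} stops at an iteration
$k\le T$ and its output is $(2\eps_g,2\eps_H)$-optimal.
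\end{corollary}

\begin{proof}
We use Hoeffding's inequality in Hilbert spaces \cite[Theorem 3.5]{Pin}: the
mean of $s$ independent centered random vectors of norm at most $b$ has norm at
least $a$ with probability at most $2\exp(-sa^2/(2b^2))$. Apply it with $b=2K$,
conditionally on the past, to both estimates at each executed iteration
$k\le T$. By a union bound, with probability at least $1-\delta$ all these
iterations satisfy
\[
\|G_k-\grad f(x_k)\|\le\delta_g,\qquad\|H_k-\Hess f(x_k)\|_F\le\delta_H,
\]
and hence (A3). The proof of Theorem \ref{main} uses its assumptions only at
iterations $0,\dots,N-1$, so on this event it rules out $N=T+1$. The algorithm
therefore stops at some $k\le T$, where Step 2 and the two displayed bounds give
$(2\eps_g,2\eps_H)$-optimality.
\end{proof}

Up to a logarithmic factor, it thus suffices to take $s_g$ of order
$\max\{\eps_g^{-8/3},\eps_H^{-4}\}$ and $s_H$ of order
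$\max\{\eps_g^{-4/3},\eps_H^{-2}\}$.

\end{document}
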